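# MINIMUM WIDTH IN $W^{1,p}$ AT AND ABOVE THE CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how wide a deep network with smooth leaky-ReLU-like activations must be in order to approximate every map $[0,1]^n\to\mathbb R^m$ in $W^{1,p}$. Previous exact answers for finite $p$ required $m>3n/2$, and none exceeded $m+2$. Put $k=\max\{2,\lceil p\rceil\}$. We prove that whenever $4k\le 2n+m$, the minimum width equals
$$\max\{n+\mathbf 1_{n=m},\ m,\ 2k\},$$
except that $2k=4$ must be replaced by $5$ when $p=2$, $n\ge3$ and $m\ge2$. The same expression is an upper bound for all $n,m,p$. Thus the width grows with $p$ in steps of two, and an integer $p\ge3$ belongs to the lower step. We also determine the minimum width in every pair of dimensions for $1\le p\le2$, which includes $H^1$, and we list all $(n,m,p)$ for which width $\max\{n,m\}$ suffices. At the critical exponent, which is half the width, the proof exchanges two sheets along an arc at a cost that vanishes when the width is at least six. In width four, framed cobordism gives an obstruction.

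## 1 INTRODUCTION

The minimum width problem asks for the least number of neurons per layer with which arbitrarily deep networks are universal approximators (Hanin & Sellke, 2017; Park et al., 2021). Write $n$ and $m$ for the input and output dimensions. In $L^p$, the answer is $\max\{n,m,2\}$ for many activations (Cai, 2023; Shin et al., 2025). In the uniform and $C^1$ norms, Hwang (2025a;b) turned the problem into a question about projections of embeddings. Further topological obstructions to uniform approximation were found by Chu & Weinkove (2026) and Ren & Lim (2026).

Anonymous (2027) began the study of $W^{1,p}$ with finite $p$. That paper shows that width $m$ suffices if $n\ge2$, $m>3n/2$ and $p\le m-n$. It also finds the minimum width for every $p$ when $m=2n-1\ge5$. Its thresholds are codimensions of sets of double points. In other dimensions a large gap remains. For $n=m=100$ and $p=70$, for example, its bounds are $102$ and $199$. We show that the answer is $140$.

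The threshold that governs the general problem is half the width. This exponent is familiar from Sobolev homeomorphisms of $\mathbb R^\ell$. Their Jacobians cannot change sign when $p>\lfloor\ell/2\rfloor$ (Hencl & Malý, 2010), and can do so when $p<\lfloor\ell/2\rfloor$ (Hencl & Vejnar, 2016; Campbell et al., 2018). Neither method reaches the borderline exponent for $\ell\ge4$; see Goldstein & Hajłasz (2019). We resolve the corresponding borderline for networks, and we determine how much width is needed above it.

**Table 1:** Minimum width in $W^{1,p}$ for leaky-ReLU-like activations. The numbers $k$ and $w^\star$ are defined in (1.1).

| Reference | Dimensions | Range of $p$ | Minimum width |
|---|---|---|---|
| Anonymous (2027) | $n\ge2$, $m>3n/2$ | $p\le m-n$ | $=m$ |
| Anonymous (2027) | $n\ge3$, $m=2n-1$ | all | exact, between $m$ and $m+2$ |
| Theorem 3.1 | arbitrary | all | $\le w^\star$ |
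| Theorem 3.1 | arbitrary | $4k\le2n+m$ | $=w^\star$ |
| Theorem 3.2 | arbitrary | $1\le p\le2$ | exact |
| Corollary 3.3 | arbitrary | all | criterion for $=\max\{n,m\}$ |

### 1.1 Summary of results

Throughout the paper,
$$k:=\max\{2,\lceil p\rceil\},\qquad w^\star(n,m,p):=\max\big\{n+\mathbf 1_{n=m},\ m,\ 2k+\mathbf 1_{p=2,\,n\ge3,\,m\ge2}\big\}.\tag{1.1}$$

**Theorem 3.1** (Informal). Width $w^\star$ always suffices, and it is necessary when $4k\le2n+m$.

**Theorem 3.2** (Informal). For $1\le p\le2$, the minimum width is $w^\star$ in all but four pairs of dimensions, and it is explicit in those four.

These statements describe three phenomena.

- **Growth with $p$.** Past $\max\{n,m\}/2$, and within the stated range, each further unit of $p$ costs two neurons. The number of transitions can be proportional to the dimension.
- **Critical exponents.** For an integer $p\ge3$, width $2p$ suffices as soon as it is at least $\max\{n,m\}+\mathbf 1_{n=m}$.
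- **An exception in width four.** The preceding statement fails for $p=2$. For example, embeddings $[0,1]^3\to\mathbb R^4$ are dense in $W^{1,p}$ exactly when $p<2$, whereas embeddings $[0,1]^5\to\mathbb R^6$ are dense exactly when $p\le3$.

## 2 PROBLEM SETUP

### 2.1 Notation

Let $I=[0,1]^n$ and $1\le p<\infty$. We regard $\mathbb R^n$ as $\mathbb R^n\times\{0\}\subset\mathbb R^\ell$, and $\pi:\mathbb R^\ell\to\mathbb R^m$ keeps the first $m$ coordinates. Diffeomorphisms are smooth. We write $t_+=\max\{t,0\}$, and $|E|$ for the measure of a set $E$.

### 2.2 Networks and minimum width

A network alternates affine maps with coordinatewise activations from a set $\Sigma\subset C^1(\mathbb R)$. Its width is the size of its largest hidden layer. We let $w_{\min}$ be the least width for which networks of unrestricted depth are dense in $W^{1,p}(I;\mathbb R^m)$.

### 2.3 Activation functions

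We use the class of Anonymous (2027, Definition 2.1). A set $\Sigma$ of non-decreasing $C^1$ functions is *leaky-ReLU-like* if it contains a family $(\sigma_\beta)_{\beta>0}$ with $\sigma_\beta'(+\infty)=1$, $\sigma_\beta'(-\infty)=\beta$, and $\sigma_\beta'\to1$ uniformly as $\beta\to1$. An example is $\sigma_\beta(t)=\beta t+(1-\beta)\log(1+e^t)$.

### 2.4 Reduction to a geometric problem

For $\ell\ge\max\{n,m\}$, let $\mathcal A^\ell$ consist of the maps $\pi\circ\Phi|_I$, where $\Phi$ is a diffeomorphism of $\mathbb R^\ell$. These classes increase with $\ell$. Let $\Omega_p(n,m)$ be the least $\ell$ for which $\mathcal A^\ell$ is dense in $W^{1,p}(I;\mathbb R^m)$. We quote the following facts from Anonymous (2027), whose reduction builds on Hwang (2025b).

**Proposition 2.1.**

1. *If $\Sigma$ is leaky-ReLU-like, then $w_{\min}=\Omega_p(n,m)$.*
2. *$\Omega_p(n,m)$ is non-decreasing in each of $p$, $n$ and $m$.*
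3. *$\Omega_p(n,m)\le\min\{n+m,\max\{m,2n+1\}\}$.*
4. *$\Omega_2(2,4)=4$.*

These are, in order, Proposition 2.2, Eq. (2.2) with Lemma B.2, Appendix B.3, and a case of Theorem 3.1 of that paper. Monotonicity in $m$ follows by discarding outputs.

## 3 MAIN RESULTS

The set $\Sigma$ is leaky-ReLU-like in Sections 3.1–3.3. Appendix A proves the upper bounds, Appendix B proves the lower bounds, and Appendix C combines them.

### 3.1 The case of $4k\le2n+m$

**Theorem 3.1.** *For all $n,m\ge1$ and $1\le p<\infty$,*
$$w_{\min}=\Omega_p(n,m)\le w^\star(n,m,p).$$
*Equality holds if $4k\le2n+m$.*

- For $n=m=100$, the minimum width is $101$ when $p\le50$ and $2\lceil p\rceil$ when $50<p\le75$.
- The lower bound can exceed $\max\{n,m\}$ by a constant fraction of the dimension. The lower bounds of Anonymous (2027) exceed it by at most two.
- The hypothesis for equality is optimal up to an additive constant at both ends of the range $1\le m\le2n$. By Proposition 2.1(3), equality fails if $m=1$ and $4k=2n+m+3$. It also fails if $m=2n$ and $4k=2n+m+4$.

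### 3.2 The case of $1\le p\le2$

**Theorem 3.2.** *Let $1\le p\le2$. If $\max\{n,m\}\ge5$, then $w_{\min}=\max\{n,m\}+\mathbf 1_{n=m}$. Otherwise $w_{\min}$ is given by the following table, where $4\,|\,5$ means $4$ for $p<2$ and $5$ for $p=2$.*

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $n=1$ | 2 | 3 | 3 | 4 |
| $n=2$ | 3 | 4 | 4 | 4 |
| $n=3$ | 4 | 4 \| 5 | 4 \| 5 | 4 \| 5 |
| $n=4$ | 4 | 4 \| 5 | 4 \| 5 | 5 |

### 3.3 When no additional neuron is needed

**Corollary 3.3.** *Let $d=\max\{n,m\}$ and $1\le p<\infty$. Then $w_{\min}=d$ if and only if either $m\ge2n+1$, or*
$$n\ne m,\qquad \max\{p,2\}\le\lfloor d/2\rfloor,\qquad (n,m,p)\notin\{(3,4,2),(4,2,2),(4,3,2)\}.$$

This is the sharp form of Theorem 3.1 of Anonymous (2027). The hypothesis $m>3n/2$ disappears, and for $n<m\le2n$ the threshold $m-n$ becomes $\lfloor m/2\rfloor$. The two thresholds agree only for $m=2n-1$ and $m=2n$.

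### 3.4 Other activation functions

Anonymous (2027, Theorem 3.4) proves that $\Omega_p\le w_{\min}\le\Omega_p+1$ if $\Sigma$ consists of non-decreasing $C^1$ functions and contains a non-polynomial $C^{1,1}$ function. For such $\Sigma$, Theorem 3.1 gives $w_{\min}\in\{w^\star,w^\star+1\}$ whenever $4k\le2n+m$.

## 4 PROOF SKETCHES

### 4.1 The upper bound at a critical exponent

Consider width $\ell=2q$ and exponent $p=q$. We reproduce a piecewise affine target exactly on disjoint cubes that fill most of $I$. The rest of $I$ is squeezed towards the $q$-skeleton of a fine grid, with bounded average energy. It remains to move this skeleton into position, which we do one coordinate at a time.

Squeezing onto a grid and using a generic projection are ideas from Hencl & Vejnar (2016) and Campbell et al. (2018). Below the threshold, the projection that forgets one coordinate is injective on the relevant skeleton, so that coordinate can be prescribed freely. At the critical exponent, the projection has arcs of double points. Along such an arc the two sheets cannot pass through each other. An arc has positive $q$-capacity, so a cutoff cannot remove this constraint.

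The new step is to let the sheets take turns. At points spaced $\eta$ apart, we alternately raise a spike from the upper sheet and lower one from the lower sheet. We then slide each sheet along the arc until the spikes interlock. If a spike is spread over $T$ logarithmic scales, the total cost is of order
$$\eta^{-1}\big(T^{1-q}+\eta^qT\big).$$
With $T=1/\eta$ this is of order $\eta^{q-2}$, which tends to zero when $q\ge3$.

### 4.2 The lower bounds

We use a target that identifies antipodal points of a sphere, as do Hwang (2025a;b) and Chu & Weinkove (2026). The latter paper obtains its obstruction from zeros of odd maps. These arguments require uniform approximation on an open set, whereas $W^{1,p}$ gives it only on a $(k-1)$-dimensional skeleton $K$.

A $(2k-1)$-dimensional family of pairs of points can be deformed so that one point of each pair lies in $K$. We append $\operatorname{dist}(\cdot,K)$ as an extra coordinate. It separates each pair unless both points lie in $K$, and there the approximation is uniform. The Borsuk–Ulam theorem then applies.

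For $p=2$ and width four, convergence of area on a torus lets us find a fiber that avoids the torus. This fiber represents the nonzero element of $\pi_4(S^3)$. A fiber of a projected diffeomorphism $\mathbb R^4\to\mathbb R^2$ is carried into a plane, and so represents zero.

## 5 CONCLUSION

We have determined the minimum width in $W^{1,p}$ when $4k\le2n+m$, including all integer exponents in that range, and in every dimension when $p\le2$. For larger $p$, the exact value remains open in general. Since $w^\star$ eventually exceeds the bound in Proposition 2.1(3), the steps of two must stop, and it would be interesting to know where.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. It has not been checked by a human or by a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices derive the results of Sections 3.1–3.3 from Proposition 2.1 and standard theorems of analysis and topology.

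## A PROOF OF THE UPPER BOUNDS

Unless stated otherwise, we assume
$$\ell\ge5,\ \ p=q=\lfloor\ell/2\rfloor\qquad\text{or}\qquad \ell=4,\ \ q=1,\ \ 1\le p<2.\tag{H}$$
In both cases $2q\le\ell$ and $p<q+1\le\ell-1$.

**Theorem A.1.** *Under (H), $\Omega_p(\ell-1,\ell)=\Omega_p(\ell,\ell-1)=\ell$. In addition, $\Omega_2(4,1)=4$.*

### A.1 Limits of diffeomorphisms on a polyhedron

This subsection applies to every $\ell$ and $p$. Let $L\subset\mathbb R^\ell$ be a finite complex of convex cells, and let $G$ be a subcomplex. Put
$$\|u\|_L=\sum_{\sigma}\|u\|_{W^{1,p}(\sigma)},\qquad \|u\|_{L,G}=\|u\|_L+\sup_G|u|.$$
The sum runs over the open cells of all dimensions, each with its own Lebesgue measure and tangential derivative. A vertex contributes the value of $|u|$ there.

Let $\mathcal D$ be the set of diffeomorphisms of $\mathbb R^\ell$ with bounded derivative. Let $\mathcal E(L,G)$ be the closure of $\{\Phi|_L:\Phi\in\mathcal D\}$ under $\|\cdot\|_{L,G}$, and put $\mathcal E(L)=\mathcal E(L,\varnothing)$. Composition on the left with a $C^1$ map of bounded derivative is continuous in these norms. In particular, $\mathcal E(L,G)$ is invariant under $\mathcal D$.

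**Lemma A.2.** *Let $u\in\mathcal E(L,G)$ be Lipschitz.*

1. *Let $\psi:\mathbb R^\ell\to\mathbb R^\ell$ be Lipschitz. Suppose that $\operatorname{Lip}\psi<1$, or that $\psi=\tau e$ for a fixed vector $e$ and a compactly supported function $\tau$ with $\partial_e\tau\ge-1$. Then $u+\psi\circ u\in\mathcal E(L,G)$.*
2. *If $v$ is Lipschitz and $u_t=(1-t)u+tv$ is a bi-Lipschitz embedding for each $0\le t<1$, then $v\in\mathcal E(L,G)$.*

*Proof.* (1) Let $\psi_j$ be $1-1/j$ times the mollification of $\psi$ at scale $1/j$. For every finite convex combination $\tilde\psi$ of these maps, $\mathrm{id}+\tilde\psi\in\mathcal D$. The maps $\psi_j\circ u$ converge uniformly to $\psi\circ u$ with bounded Lipschitz constants. They therefore converge weakly in $\prod_\sigma W^{1,p+1}(\sigma)$. By Mazur's lemma, convex combinations of their tails converge strongly as well as uniformly.

(2) The set of $t\in[0,1]$ with $u_t\in\mathcal E(L,G)$ is closed and contains $0$. Suppose it contains $t<1$. Extend $(v-u)\circ u_t^{-1}$ to a Lipschitz map of $\mathbb R^\ell$, and apply (1) to small multiples of it. This shows that the set contains a neighborhood of $t$. Hence it contains $1$. □

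### A.2 A sliding spike

**Lemma A.3.** *Let $q\ge2$, $\eta>0$ and $T\ge1$. Let $B$ be the closed ball of radius $\eta$ about the origin in $\mathbb R\times\mathbb R^{q-1}$. There are Lipschitz maps $\phi:B\to B$ and $\lambda:B\to[0,1]$ with the following properties.*

1. *$\phi(s,z)=(\phi_1(s,z),z)$, where $\partial_s\phi_1$ has a positive lower bound, and $\phi(0)=0$. On $\partial B$ we have $\phi=\mathrm{id}$ and $\lambda=0$.*
2. *$\lambda(\phi^{-1}(s,0))=1-|s|/\eta$.*
3. *$\int_B(1+|D\phi|)^q\le C_q\eta^qT$ and $\int_B|D\lambda|^q\le C_qT^{1-q}$.*

*Proof.* Put $N=e^T-1$ and $\mu(\rho)=T^{-1}\log(1+N\rho)$. With $\rho=|(s,z)|/\eta$, define
$$\phi_1(s,z)=s\,\frac{\mu(\rho)}{\rho},\qquad \lambda(s,z)=1-\mu(\rho).$$
The function $\mu$ is concave, with $\mu(0)=0$ and $\mu(1)=1$. Hence $0<\mu'(1)\le\mu'\le\mu/\rho\le N$ and $\mu/\rho\ge1$.

The derivative $\partial_s\phi_1$ is a convex combination of $\mu'$ and $\mu/\rho$, and $|D\phi_1|\le2\mu/\rho$. This gives (1). On the axis we have $|\phi_1|=\eta\mu(\rho)$, which gives (2). Part (3) follows in polar coordinates from
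$$\int_0^1\mu^q\,\frac{d\rho}\rho\le1+\log N\le2T,\qquad \int_0^1(\mu')^q\rho^{q-1}\,d\rho\le T^{-q}\int_0^1\frac{N\,d\rho}{1+N\rho}=T^{1-q}.\qquad□$$

### A.3 Changing one coordinate

Suppose that all cells of $L$ outside $G$ have dimension at most $q$. In this subsection we allow either (H) or the case $\ell=4$, $p=q=2$, $G=\varnothing$.

Write $u=(u',u_\ell)$, with $u'$ taking values in $\mathbb R^{\ell-1}$. Call an embedding $u$ *generic* if it is affine on the simplices of a triangulation subdividing $L$ and satisfies two conditions:

- **(G1)** Any set of at most $\ell$ vertices has affinely independent images under $u'$.
- **(G2)** The $u'$-images of three distinct open $q$-simplices have at most one common point.

Both conditions hold for almost every choice of vertex values. This is clear for (G1). For (G2), points $x,y,z$ in three distinct open $q$-simplices have affinely independent barycentric coordinate vectors. Indeed, a strict convex combination of two of these vectors has more than $q+1$ nonzero entries. So $(u'(x)-u'(y),u'(x)-u'(z))$ is a submersion as a function of the vertex values. By Sard's theorem, for almost all vertex values its zero set is empty or a manifold of dimension $3q-2(\ell-1)\le0$. This set is convex, so it has at most one point.

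Each $\Phi|_L$ with $\Phi\in\mathcal D$ is a limit of piecewise affine interpolants in the Lipschitz norm. By Lemma A.2(2), close interpolants and their small perturbations lie in $\mathcal E(L,G)$. Thus *generic embeddings are dense in $\mathcal E(L,G)$*.

For a Lipschitz function $h:L\to\mathbb R$, let $V_h(x)$ be the vertical segment from $u(x)$ to $(u'(x),h(x))$. Call $h$ *admissible* if $h=u_\ell$ near $G$ and $V_h(x)\cap u(G)=\varnothing$ for all $x\in L\setminus G$.

**Lemma A.4.** *Let $u\in\mathcal E(L,G)$ be generic, and let $h$ be admissible. Under (H), we have $(u',h)\in\mathcal E(L,G)$. In the case $\ell=4$, $p=q=2$, $G=\varnothing$, the function $h$ is a $\|\cdot\|_L$-limit of last coordinates of maps in $\mathcal D$.*

*Proof.* **Step 1: the double points of $u'$.** Consider two simplices not contained in $G$, of dimensions $a,b\le q$. If they have at most $\ell$ vertices in total, then $u'$ is injective on their union by (G1). Otherwise their images affinely span $\mathbb R^{\ell-1}$, and so meet in dimension at most $a+b-\ell+1\le1$. Dimension one requires $a=b=q$ and $\ell=2q$.

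Using (G2), we obtain a finite set $Y\subset\mathbb R^{\ell-1}$ containing the images of all vertices, and finitely many disjoint open segments $J\subset\mathbb R^{\ell-1}\setminus Y$ with endpoints in $Y$, such that:

- every multiple value of $u'|_{L\setminus G}$ lies in $Y$ or in some $J$;
- the preimage of each $J$ in $L\setminus G$ consists of two segments, each in an open $q$-simplex.

Parametrize $J$ affinely by $s$. Label its preimages $x^\pm(s)$ so that $u_\ell(x^+(s))>u_\ell(x^-(s))$.

Each fiber of $u'|_{L\setminus G}$ is finite. Since $2q\le\ell$, at most one of its points lies outside the open $q$-simplices. If $q=1$ and $\ell=4$, each fiber has at most one point.

**Step 2: the fibers over $Y$.** Call two points of $L\setminus G$ over $y\in Y$ *equivalent* if their $u$-images lie in the same component of $(\{y\}\times\mathbb R)\setminus u(G)$. We reduce to the case where $h$ is constant on a neighborhood of each equivalence class.

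First make $h$ constant near each of these finitely many points, using a cutoff at a small scale. The change has bounded Lipschitz constant, while its size and support shrink. It therefore tends to zero in norm.

In each class, keep the value at one point, choosing the point outside the open $q$-simplices if there is one. Move the values at the other points to this value by logarithmic cutoffs. These take values in $[0,1]$, equal one near the point, and have arbitrarily small support and $W^{1,q}(\mathbb R^q)$ norm, because $q\ge2$ (see Anonymous, 2027, Lemma A.4). All heights involved belong to the same component, so admissibility is preserved if the supports are small.

Put $h^\pm(s)=h(x^\pm(s))$. Near each end of $J$,
$$\text{either }h^+>h^-,\quad\text{or }h^+\text{ and }h^-\text{ equal the same constant.}\tag{A.1}$$
To see this, consider the limits of $x^\pm(s)$ at that end. If both lie in $G$, then $h=u_\ell$ nearby and the first alternative holds. If they are equivalent, the second holds. Otherwise their segments $V_h$ are disjoint, so $h$ orders them strictly in the same way as $u_\ell$, and the first alternative holds.

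Fix a compact interval $J_0\subset J$ whose endpoints lie inside the two end regions where (A.1) holds.

**Step 3: interlocking the sheets.** If there are no segments $J$, put $\phi=\mathrm{id}$ and $\hat h=\tilde h=h$, and go to Step 4. Otherwise $\ell=2q$ and $p=q\ge2$.

On each of the two simplices over $J$, choose affine coordinates $(s,z)$ in which $x^\pm(s)=(s,0)$. For every integer $i$ with $\operatorname{dist}(i\eta,J_0)\le\eta$, let $B_i$ be the coordinate ball of radius $\eta$ about $(i\eta,0)$. Take it in the simplex of $x^+$ if $i$ is even, and in the simplex of $x^-$ if $i$ is odd.

Do this for every $J$. For small $\eta$, the balls lie in open simplices and have disjoint interiors. Each ball avoids the points over $Y$ and over the other segments.

Let $M$ be a Lipschitz constant of $h^\pm$, and put
$$\Delta_i=\big(h^-(i\eta)-h^+(i\eta)\big)_++4M\eta.$$
On $B_i$, let $\phi$ and $\lambda$ be the translated maps of Lemma A.3, and put $\tilde h=h+(-1)^i\Delta_i\lambda$. Elsewhere put $\phi=\mathrm{id}$ and $\tilde h=h$. Then $\phi$ is a bi-Lipschitz homeomorphism of $L$. Set $\hat h=\tilde h\circ\phi^{-1}$.

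We claim that $\hat h(x^+(s))\ge\hat h(x^-(s))$ on $J$. For $s=(i+t)\eta\in J_0$ with $0\le t<1$, Lemma A.3(2) gives
$$\hat h(x^+(s))-\hat h(x^-(s))=h^+(s_1)-h^-(s_2)+(1-t)\Delta_i+t\Delta_{i+1},$$
where $|s_1-s|,|s_2-s|\le\eta$. Both $\Delta_i$ and $\Delta_{i+1}$ are at least $h^-(s_2)-h^+(s_1)$, so this is nonnegative.

For $s\notin J_0$, the same formula holds, possibly with some $\Delta$ terms omitted. Either $s_1=s_2=s$, or all three points lie within $3\eta$ of an endpoint of $J_0$. In both cases (A.1) gives $h^+(s_1)\ge h^-(s_2)$ for small $\eta$. This proves the claim.

The function $\hat h$ is admissible for small $\eta$. Indeed, for $x\in B_i$, the segment $V_{\hat h}(x)$ lies within $O(\eta)$ of
$$V_h(x^+(i\eta))\cup V_h(x^-(i\eta)).$$
If $h^+(i\eta)\ge h^-(i\eta)$, this holds because $\Delta_i=O(\eta)$. Otherwise the two segments intersect, and their union is a segment containing both heights. By compactness, these unions stay a fixed positive distance from $u(G)$. None of these bounds depends on $T$.

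**Step 4: membership in $\mathcal E(L,G)$.** Since $u$ is affine on each ball,
$$(1-t)u+t\,u\circ\phi=u\circ\big((1-t)\mathrm{id}+t\phi\big).$$
These are bi-Lipschitz embeddings by Lemma A.3(1). Lemma A.2(2) gives $u\circ\phi\in\mathcal E(L,G)$.

Next consider $v_t=(u',(1-t)u_\ell+t\hat h)$ for $t<1$. By Steps 2 and 3, $\hat h$ weakly preserves the order given by $u_\ell$ on each fiber of $u'|_{L\setminus G}$. Together with admissibility, this makes $v_t$ injective. It is also locally bi-Lipschitz:

- Near $G$, it equals $u$.
- Near a vertex outside $G$, the function $\hat h$ is constant, so $v_t$ is $u$ followed by an invertible affine map.
- At any other point, two simplices containing the point share an edge. They have at most $2q\le\ell$ vertices in total, so $u'$ itself is bi-Lipschitz nearby.

By compactness, $v_t$ is bi-Lipschitz. Applying Lemma A.2(2) to $v_t\circ\phi$ gives
$$(u'\circ\phi,\ \tilde h)\in\mathcal E(L,G).$$

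**Step 5: the error.** If there are no segments $J$, we are done. Otherwise there are $O(1/\eta)$ balls, and the $\Delta_i$ are bounded. Lemma A.3(3) gives, with $C$ independent of $\eta$ and $T$,
$$\|u'\circ\phi-u'\|_{L,G}^q\le C\eta^{q-1}T,\qquad \|\tilde h-h\|_{L,G}^q\le C\big(\eta^{q-1}+\eta^{-1}T^{1-q}\big).$$
Under (H), the equality $\ell=2q$ forces $q\ge3$. With $T=1/\eta$, both bounds are $O(\eta^{q-2})$ and tend to zero. If $q=2$, take $T=\eta^{-2}$. Then the second bound tends to zero, which is the remaining assertion. □

### A.4 Moving a skeleton

**Proposition A.5.** *Assume (H). Let $G$ be a finite union of disjoint closed cubes, and let the cells of $L$ outside $G$ have dimension at most $q$. Let $F:L\to\mathbb R^\ell$ be Lipschitz. Suppose that $F$ agrees near $G$ with some $\Phi_0\in\mathcal D$, and that $F(L\setminus G)\cap F(G)=\varnothing$. Then $F\in\mathcal E(L,G)$.*

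*Proof.* Choose a compact polyhedron $A\subset L\setminus G$ such that $F=\Phi_0$ on $\overline{L\setminus A}$. The open set $U=\mathbb R^\ell\setminus\Phi_0(G)$ is $(\ell-2)$-connected, and $\dim A\le q\le\ell-2$. Hence $\Phi_0|_A$ and $F|_A$ are homotopic in $U$ relative to $A\cap\overline{L\setminus A}$.

Sample this homotopy at closely spaced times, approximate the samples by Lipschitz maps, and pass from one sample to the next one coordinate at a time. We obtain $d>0$ and Lipschitz maps $\Phi_0|_L=F_0,F_1,\dots,F_N=F$ with
$$F_{j+1}=F_j+b_je_{i_j},\qquad |b_j|\le d,\qquad b_j=0\text{ off }A,\qquad \operatorname{dist}(F_j(A),\Phi_0(G))>4d.$$
Let $\chi:\mathbb R^\ell\to[0,1]$ be smooth, zero within distance $3d$ of $\Phi_0(G)$, and one at distance at least $4d$.

Suppose $F_j\in\mathcal E(L,G)$, and treat the coordinate $i_j$ as vertical. Approximate $F_j$ by generic maps $u\in\mathcal E(L,G)$ with $|u-\Phi_0|<d$ on $G$. Wherever $\chi(u(x))\ne0$, the point $u(x)$ is more than $2d$ from $u(G)$. So the height $u_{i_j}+b_j\chi(u)$ is admissible, and Lemma A.4 gives
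$$u+b_j\chi(u)e_{i_j}\in\mathcal E(L,G).$$
As $u\to F_j$, these maps converge to $F_{j+1}$. The result follows by induction. □

### A.5 From the skeleton to the cube

Subdivide $I$ by a cubical grid of mesh $\delta$. Let $G$ be a union of grid cubes, let $I^{(q)}$ be the $q$-skeleton, and put $L=G\cup I^{(q)}$. Let $L^*$ be the set of cells of $L$ contained in $\overline{I\setminus G}$. Then
$$\delta^n\,\#L^*\le3^n|I\setminus G|.\tag{A.2}$$
Write $E_\sigma(g)$ for the mean of $|g|^p+|Dg|^p$ over a cell $\sigma$. The next lemma adapts the radial extension used for manifold-valued Sobolev maps (Bethuel, 1991). It does not require (H).

**Lemma A.6.** *Let $p<q+1$, and let $f:I\to\mathbb R^m$ be Lipschitz. Suppose that $g:L\to\mathbb R^m$ equals $f$ on $G$ and is a $\|\cdot\|_L$-limit of maps $\pi\circ\Phi$ with $\Phi\in\mathcal D$. Then, with $C=C(n,m,p)$,*
$$\operatorname{dist}_{W^{1,p}}(f,\mathcal A^\ell)^p\le C\|f\|^p_{W^{1,p}(I\setminus G)}+C\delta^n\sum_{\sigma\in L^*}E_\sigma(g).$$

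*Proof.* Add the cells outside $L$ one at a time, in order of dimension. Let $L_1$ be the current complex and $\sigma$ the next cell, of dimension $j\ge q+1>p$. Identify $\sigma$ with $[-1,1]^j$. For $0<a<1$, put $r_a(y)=y/\max\{|y|_\infty,a\}$ on $\sigma$, and $r_a=\mathrm{id}$ on $L_1$.

By Lemma A.2(2), $r_a\in\mathcal E(L_1\cup\sigma)$. The same then holds for $\Phi\circ r_a$, for each $\Phi\in\mathcal D$. For fixed $\Phi$, the inner cube $\{|y|_\infty\le a\}$ contributes $O(a^{j-p})$ to the energy. Integrating along rays on the rest of $\sigma$ gives
$$\limsup_{a\to0}E_\sigma(\pi\circ\Phi\circ r_a)\le C\sum_{\tau\text{ a facet of }\sigma}E_\tau(\pi\circ\Phi).$$
We can therefore replace $\Phi$ by an element of $\mathcal D$ that is arbitrarily close to it on $L_1$ and obeys this bound on $\sigma$ up to an arbitrarily small error.

After all cells have been added, we obtain $\Phi_i\in\mathcal D$ with $\|\pi\circ\Phi_i-g\|_L\to0$ and
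$$\limsup_iE_Q(\pi\circ\Phi_i)\le C\sum_{\sigma\in L^*,\ \sigma\subset Q}E_\sigma(g)$$
for every $n$-dimensional grid cube $Q\not\subset G$. Multiply by $\delta^n$ and sum over $Q$. On $G$, the error tends to zero. □

### A.6 Proof of Theorem A.1

Piecewise affine maps with generic vertex values are dense in $W^{1,p}$. Fix such a map $f$, and fix $\varepsilon>0$. In each case below, $G$ will be a finite union of disjoint closed cubes with rational vertices and $|I\setminus G|<\varepsilon$. We then take a grid compatible with $G$ and put $L=G\cup I^{(q)}$.

By Lemma A.6 and (A.2), it suffices to find $g$ as in that lemma with
$$\sum_{\sigma\in L^*}E_\sigma(g)\le C_f\,\#L^*,\tag{A.3}$$
where $C_f$ does not depend on $\varepsilon$.

We use a consequence of the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8). Suppose that finitely many disjoint compact convex sets in $\mathbb R^\ell$, $\ell\ge2$, have disjoint images under given orientation-preserving affine automorphisms. Then one compactly supported diffeomorphism agrees with each automorphism near the corresponding set.

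**The case $(n,m)=(\ell-1,\ell)$.** The map $f$ embeds distinct $n$-simplices in distinct hyperplanes. Consider the points of open $n$-simplices whose images lie in only one of these hyperplanes. They form an open set of full measure, and each is the only preimage of its image. Choose $G$ inside this set.

On each cube of $G$, extend $f$ to an orientation-preserving affine automorphism of $\mathbb R^\ell$. The disc theorem supplies $\Phi_0$, and Proposition A.5 applies to $F=f|_L$. Take $g=f|_L$, for which (A.3) is immediate.

**The case $(n,m)=(\ell,\ell-1)$.** The map $f$ has rank $\ell-1$ on each $\ell$-simplex $S$. Choose affine functions $h_S$ such that each $A_S=(f|_S,h_S)$ is an orientation-preserving automorphism and the intervals $h_S(S)$ are pairwise disjoint.

Choose an open set $O$ with $|I\setminus O|<\varepsilon$ whose closure lies in the union of the open $\ell$-simplices. Choose a Lipschitz function $\theta:I\to[0,1]$ that is zero near $\overline O$ and one near every $\partial S$. Let $h$ be Lipschitz and equal to $h_S$ on $S\cap\{\theta<1\}$.

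Tile $\mathbb R^{\ell-1}$ by cubes of side $b\le1$, and let $Z$ be the union of their boundaries. Take $b$ so small that $b\operatorname{Lip}\theta\le1$ and
$$x\in O\cap S,\quad x'\in S,\quad |A_S(x')-A_S(x)|\le\sqrt\ell\,b\quad\Longrightarrow\quad\theta(x')=0.\tag{A.4}$$
The set $f^{-1}(Z)$ is closed and null, so we may choose $G\subset O\setminus f^{-1}(Z)$.

We now average over centers of projection, following Federer & Fleming (1960). For $a\in[-\frac14,\frac14]^{\ell-1}$, let $P_a$ be the set of centers of the tiles, shifted by $ba$. Let $R_a$ project each tile radially onto its boundary from its point of $P_a$. The local Lipschitz constant of $R_a$ at $y$ is at most $Cb/\operatorname{dist}(y,P_a)$. Since $p<\ell-1$, the mean over $a$ of its $p$th power is bounded independently of $y$ and $b$.

For almost every $a$, the set $P_a$ misses the compact null set $f(I^{(q)})$. Then
$$g=f+\theta\,(R_a\circ f-f),$$
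understood as $f$ where $\theta=0$, is Lipschitz on $L$. We have $|R_a(y)-y|\le\sqrt\ell\,b$ and $b\operatorname{Lip}\theta\le1$. So the mean over $a$ of each $E_\sigma(g)$ is bounded in terms of $\ell$, $p$ and $\|f\|_{W^{1,\infty}}$. Fix $a$ for which (A.3) holds.

Put $F=(g,h)$. It equals $A_S$ near $G\cap S$, so the disc theorem supplies $\Phi_0$. Suppose that $F(x')=F(x)$ with $x\in G\cap S$ and $x'\in L$. Then $g(x')=f(x)$ lies in the interior of a tile. It follows that $\theta(x')<1$ and that $f(x')$ lies in the same tile. Equality of the heights now gives $x'\in S$ and $h_S(x')=h_S(x)$. By (A.4), $\theta(x')=0$. Hence $A_S(x')=A_S(x)$, and $x'=x$. Proposition A.5 applies to $F$, so $g=\pi\circ F$ is as required.

**The case $(n,m,p)=(4,1,2)$.** Take $\ell=4$ and $q=2$. Inside the open simplices, choose finitely many disjoint closed parallelepipeds $P$ of total measure greater than $1-\varepsilon$. Choose each of the form $\{|y|_\infty\le1\}$, in affine coordinates in which $f$ depends only on $y_1$. Take $G$ inside their union.

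Choose $\gamma>0$ such that the dilates $(1+\gamma)P$ are still disjoint and lie in the open simplices. Put $\beta(y)=\min\{1,(1+\gamma-|y|_\infty)_+/\gamma\}$. For $j=3,4$, consider the map that replaces $y_j$ by
$$\operatorname{sgn}(y_j)\big(|y_j|-\beta(y)\big)_+.$$
It is piecewise affine, non-decreasing in $y_j$, and the identity outside $(1+\gamma)P$. Let $c$ be the composition of these maps over both values of $j$ and all $P$. Then $c\in\mathcal E(L)$ by Lemma A.2(1). Also $f\circ c=f$, and $L'=c(L)$ is a polyhedron of dimension at most two.

Triangulate $L'$ and subdivide $L$ so that $c$ is simplicial. Then $\|v\circ c\|_L\le C\|v\|_{L'}$ for Lipschitz $v$. Apply the second part of Lemma A.4 on $L'$ to a generic perturbation of the inclusion, and permute the output coordinates. This gives $\Psi_i\in\mathcal D$ with $\|\pi\circ\Psi_i-f\|_{L'}\to0$. Thus $\Psi_i\circ c\in\mathcal E(L)$ and $\|\pi\circ\Psi_i\circ c-f\|_L\to0$. We may take $g=f|_L$. □

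## B PROOF OF THE LOWER BOUNDS

### B.1 Convergence on low-dimensional sets

The problem is invariant under translations and dilations of the input, so we may replace $I$ by any cube. In this appendix, $K\subset\mathbb R^n$ is a finite union of compact smooth submanifolds, possibly with corners. Call $K$ *thin* if all these pieces have dimension at most $k-1$.

**Lemma B.1.** *Suppose $\Omega_p(n,m)\le\ell$, and let $f:\mathbb R^n\to\mathbb R^m$ be smooth. There are arbitrarily small $v\in\mathbb R^n$ and diffeomorphisms $\Phi_i$ of $\mathbb R^\ell$ such that $\pi\circ\Phi_i\to f(\cdot+v)$ in $W^{1,p}$ on each piece of $K$. The convergence is uniform on pieces of dimension at most $k-1$. In particular, if $K$ is thin, then $f|_K$ is a uniform limit of maps $\pi\circ\Phi$.*

*Proof.* Take $I$ with $K$ in its interior, and choose $g_i\in\mathcal A^\ell$ with $\sum_i\|g_i-f\|^p_{W^{1,p}}<\infty$. By Fubini's theorem, the corresponding sum on each piece of $K+v$ is finite for almost every small $v$. Absorb the translation into the diffeomorphisms. Since $k-1<p$ or $k-1=1$, the Sobolev embedding gives the uniform convergence. □

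### B.2 The Borsuk–Ulam obstruction

**Lemma B.2.** *Let $r\ge1$ and $2r+m\le2n$. There is a polynomial map $f:\mathbb R^n\to\mathbb R^m$ such that, for all $u$ in the unit sphere $S^r\subset\mathbb R^{r+1}\subset\mathbb R^n$,*
$$f(u)=f(-u),\qquad \operatorname{im}Df(u)+\operatorname{im}Df(-u)=\mathbb R^m.$$

*Proof.* The hypothesis gives $r+1\le n$. Use coordinates $(x,z)\in\mathbb R^{r+1}\times\mathbb R^{n-r-1}$. Let $\mathcal P$ be the span of the polynomials $x_ix_j$, $\nu$ and $x_i\nu$, where $\nu$ ranges over the $n-r$ functions $|x|^2-1,z_1,\dots,z_{n-r-1}$. Every element of $\mathcal P$ is even on $S^r$.

For fixed $u$, the linear map $P\mapsto(dP_u,dP_{-u})$ has rank $2n-r$. Indeed, the $x_ix_j$ give any tangential derivative at $u$, and evenness determines the one at $-u$. The polynomials $(1\pm u\cdot x)\nu$ give arbitrary normal derivatives at the two points independently.

Consider the triples $(f,u,\xi)\in\mathcal P^m\times S^r\times S^{m-1}$ with $Df(u)^{\mathsf T}\xi=Df(-u)^{\mathsf T}\xi=0$. They form a manifold of dimension
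$$\dim\mathcal P^m-(2n-r)+r+m-1<\dim\mathcal P^m.$$
Almost every $f\in\mathcal P^m$ therefore belongs to no such triple. □

**Proposition B.3.** *If $4k\le2n+m$, then $\Omega_p(n,m)\ge2k$.*

*Proof.* Suppose $\Omega_p(n,m)\le2k-1$. Then $r:=2k-m\ge1$ and $2r+m\le2n$. Take $f$ from Lemma B.2.

Let $X=S^r\times D^m$, where $D^m$ is the closed unit ball. For $c=(u,\xi)\in X$ and a small $\tau>0$, put $a(c)=u+\tau Df(u)^{\mathsf T}\xi$. Taylor's formula gives
$$\xi\cdot\big(f(a(c))-f(a(-c))\big)=\tau\big(|Df(u)^{\mathsf T}\xi|^2+|Df(-u)^{\mathsf T}\xi|^2\big)+O(\tau^2).$$
Fix $\tau$ so small that
$$a(c)\ne a(-c)\ \text{ on }X,\qquad \xi\cdot\big(f(a(c))-f(a(-c))\big)>0\ \text{ on }\partial X.\tag{B.1}$$
These conditions persist under uniformly small changes of $a$.

Let $K$ be the $(k-1)$-skeleton of a fine grid on a large cube in $\mathbb R^n$. We change $a$ slightly so that, in addition,
$$a(c)\in K\quad\text{or}\quad a(-c)\in K\qquad\text{for every }c\in\partial X.\tag{B.2}$$

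To do so, consider the Lipschitz map $c\mapsto(a(c),a(-c))$ from the $(2k-1)$-manifold $\partial X$ to $\mathbb R^n\times\mathbb R^n$, with the product grid. The closed cells that meet its image miss the diagonal, so exchanging the factors permutes them and their faces freely. Working down from dimension $2n$ to dimension $2k$, project the image radially out of each open cell from a point that it misses. Use exchanged points in exchanged cells.

The resulting map has the form $(a_1(c),a_1(-c))$ and takes values in the $(2k-1)$-skeleton. Each cell of that skeleton has a factor of dimension at most $k-1$. No point has moved by more than the diameter of a cell. Extend $a_1-a$ continuously over $X$ with the same bound, and rename $a_1$ as $a$. For a fine enough grid, both (B.1) and (B.2) hold.

By Lemma B.1, there is a diffeomorphism $\Phi$ of $\mathbb R^{2k-1}$ such that the inequality in (B.1) holds with $\pi\circ\Phi$ in place of $f$ whenever both $a(c)$ and $a(-c)$ lie in $K$. Put
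$$e(x)=\big(\Phi(x),\operatorname{dist}(x,K)\big)\in\mathbb R^{2k},\qquad H(c)=e(a(c))-e(a(-c)).$$
The map $H$ is odd. It has no zero on $X$, because $\Phi$ is injective. Extend it to $D^{r+1}\times S^{m-1}$ by
$$H(tu,\xi)=tH(u,\xi)+(1-t)(\xi,0),\qquad u\in S^r,\ 0\le t\le1.$$

The extension has no zero either. This is clear for $t=0$. Suppose $t>0$ and the last coordinate vanishes. Since $m<2k$, the points $a(c)$ and $a(-c)$ are equally far from $K$. By (B.2), both lie in $K$. The inner product of $H(tu,\xi)$ with $(\xi,0)$ is then positive.

We have constructed a continuous odd map from $\partial(D^{r+1}\times D^m)\cong S^{2k}$ to $\mathbb R^{2k}\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. □

### B.3 The obstruction in width four

We use the Pontryagin correspondence between framed cobordism classes and homotopy classes (Milnor, 1965, §7). An unknot in $\mathbb R^3$ whose framing has one full twist represents a generator of $\pi_3(S^2)$. Its suspension is the nonzero element of $\pi_4(S^3)$.

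**Proposition B.4.** *$\Omega_2(3,2)\ge5$.*

*Proof.* Let $R\subset\mathbb R^3$ be a standard solid torus, with untwisted complex coordinates $|\zeta|=1$, $|z|\le1$. Take a smooth map $f:\mathbb R^3\to\mathbb C$ that equals $\zeta z$ on $R$. Its zero set in $R$ is the core circle, framed with one full twist.

Suppose $\Omega_2(3,2)\le4$. Apply Lemma B.1 to three pieces: $\partial R$, a meridian and a longitude. Choose $v$ so small that $|f(\cdot+v)-f|<1/4$ on $\partial R$, and put $g_i=\pi\circ\Phi_i|_{\mathbb R^3}$.

The sets $Z_i=\{x\in\partial R:|g_i(x)|\le1/2\}$ have area tending to zero. The tangential derivatives of $g_i$ converge in $L^2(\partial R)$, so their squares are uniformly integrable. The area formula gives
$$|g_i(Z_i)|\le\int_{Z_i}\big|D(g_i|_{\partial R})\big|^2\longrightarrow0.$$
Fix a large $i$, and write $g=g_i$ and $\Phi=\Phi_i$. By Sard's theorem, $g$ has a regular value $y\notin g(\partial R)$ with $|y|<1/2$.

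On the meridian and the longitude, $|g-y-f|<1=|f|$. Hence $g-y$ and $f$ have the same two winding numbers, and are homotopic as maps $\partial R\to\mathbb C\setminus\{0\}$. The homotopy extends over $R$ with values in $\mathbb C$. So the framed link $\Gamma=g^{-1}(y)\cap R$ is framed cobordant to the twisted core. Regarded in $\mathbb R^4$, with conormal framing $(d(\pi\circ\Phi),dx_4)$, it represents the nonzero element of $\pi_4(S^3)$.

The diffeomorphism $\Phi$ carries $\Gamma$ into the plane $\{y\}\times\mathbb R^2$. It carries the framing to $(dy_1,dy_2,\omega)$ for some covector field $\omega$. Subtracting multiples of $dy_1$ and $dy_2$ deforms $\omega$ into a conormal field of $\Phi(\Gamma)$ within that plane. Thus $\Phi(\Gamma)$ is the double suspension of a framed link in $\mathbb R^2$. It is framed null-cobordant, because $\pi_2(S^1)=0$. Pulling a null-cobordism back by $\Phi$ gives a contradiction. □

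### B.4 Linking obstructions

The next lemma combines Lemma B.1 with known arguments. For the use of linked spheres, see Hencl & Malý (2010), Ren & Lim (2026) and Anonymous (2027, Lemma A.6).

**Lemma B.5.** *Let $d=\max\{n,m\}$. Then $\Omega_p(n,m)>d$ if $n=m$, and also if $m\le2n$ and $d\le2k-1$.*

*Proof.* Let $n=m$. The Jacobian of a diffeomorphism has constant sign. A strongly convergent sequence has a subsequence whose derivatives converge almost everywhere. So a smooth map whose Jacobian takes both signs is not a limit of diffeomorphisms.

In the remaining cases, suppose that width $d$ suffices. Sets of dimension at most $\lfloor d/2\rfloor$ are thin.

If $m<n$, take spheres of dimensions $\lfloor d/2\rfloor$ and $\lfloor(d-1)/2\rfloor$ that are linked once in $\mathbb R^n$. Let the first coordinate of $f$ be $1$ on one sphere and $-1$ on the other. Lemma B.1 gives a diffeomorphism that puts them on opposite sides of a hyperplane, which is impossible.

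If $n<m<2n$, take spheres of these dimensions in disjoint balls of $\mathbb R^n$, and let $f$ send them to spheres linked once in $\mathbb R^m$. Every uniformly close map also links them, so it cannot be the restriction of a diffeomorphism.

If $m=2n$, let $f$ send two disjoint $n$-balls to flat balls that cross transversally at their centers. By degree theory, no uniformly close map is injective. □

The last obstruction is a diagram of a planar graph all of whose lifts contain a nontrivial link. Such diagrams were discovered by Taniyama (1995).

**Lemma B.6.** *$\Omega_p(2,2)\ge4$ for every $p\ge1$.*

*Proof.* Choose a smooth map $f$ that immerses a planar annulus $S^1\times[-3,3]$ as a figure-eight band. On the annulus it is injective, except that two disjoint rectangles $N_1,N_2$ both map diffeomorphically onto $[-3,3]^2$. Arrange that the circle $\gamma_t=S^1\times\{t\}$ maps to the line $y=t$ on $N_1$ and to the line $x=t$ on $N_2$. The images of $\gamma_0$ and $\gamma_1$ then meet only at $P=(1,0)$ and $Q=(0,1)$.

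Let $\alpha\subset N_1$ lie over the boundary of $[-1,2]\times[0,1]$. Let $\beta\subset N_2$ lie over the closed polygon with successive vertices
$$(1,-1),\ (1,\tfrac12),\ (0,\tfrac12),\ (0,2),\ (-2,2),\ (-2,-1).$$
Their images also meet only at $P$ and $Q$. The pair $(\alpha,\beta)$ coincides with $(\gamma_0,\gamma_1)$ over a neighborhood of $P$, and with $(\gamma_1,\gamma_0)$ over a neighborhood of $Q$.

Suppose that width three suffices. Lemma B.1 gives a diffeomorphism $\Phi$ of $\mathbb R^3$ with $\pi\circ\Phi$ uniformly close to $f$ on these four curves. After a small rotation, the projections of both pairs are regular. All crossings between the two members of a pair occur near $P$ or $Q$, and an odd number occur near $Q$.

Modulo two, a linking number counts the crossings at which the first curve is on top. In
$$\operatorname{lk}(\Phi\gamma_0,\Phi\gamma_1)+\operatorname{lk}(\Phi\alpha,\Phi\beta),$$
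each crossing near $P$ is counted twice or not at all, and each crossing near $Q$ is counted once. The sum is therefore odd. But disjoint curves in a plane are unlinked in $\mathbb R^3$, so both terms vanish. □

## C PROOFS OF THE MAIN RESULTS

By Proposition 2.1(1), it suffices to work with $\Omega_p$. We use the monotonicity in Proposition 2.1(2) throughout.

*Proof of Theorem 3.1.* Put $\ell=w^\star(n,m,p)$. Then $n,m\le\ell$, and at least one of these inequalities is strict.

If $\ell\ge5$, then $p\le k\le\lfloor\ell/2\rfloor$, and Theorem A.1 gives $\Omega_p(n,m)\le\ell$. The same theorem applies if $\ell=4$ and $p<2$. If $\ell=4$ and $p=2$, then (1.1) forces $n\le2$ or $m=1$. These cases follow from Proposition 2.1(4) and from $\Omega_2(4,1)=4$, respectively.

For the lower bound, Lemma B.5 gives $\Omega_p(n,m)\ge\max\{n,m\}+\mathbf 1_{n=m}$. Proposition B.4 gives $\Omega_2(n,m)\ge5$ for $n\ge3$ and $m\ge2$. If $4k\le2n+m$, Proposition B.3 gives $\Omega_p(n,m)\ge2k$. The largest of these bounds is $w^\star$. □

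*Proof of Theorem 3.2.* Here $k=2$. If $\max\{n,m\}+\mathbf 1_{n=m}\ge4$, the first two lower bounds of the preceding proof already equal $w^\star$.

For $(2,2)$, $(2,3)$ and $(3,2)$, Lemma B.6 gives the lower bound $4$. Proposition B.4 raises it to $5$ for $(3,2)$ at $p=2$. For $(3,1)$, Lemma B.5 gives $4$. These values also equal $w^\star$.

The remaining pairs are $(1,1)$, $(1,2)$, $(2,1)$ and $(1,3)$. Proposition 2.1(3) gives the upper bounds $2,3,3,3$. Lemma B.5 matches the first three, and the last equals $m$. □

*Proof of Corollary 3.3.* If $m\ge2n+1$, use Proposition 2.1(3). Now let $m\le2n$. The three displayed conditions imply $w^\star=d$, so they are sufficient by Theorem 3.1. If the first or the second fails, Lemma B.5 gives $\Omega_p(n,m)>d$. If the third fails, Proposition B.4 gives the same conclusion. □
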